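\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\let\eps\varepsilon
\newcommand*{\OPT}{\mathrm{OPT}}
\newcommand*{\PPAD}{{\sf PPAD}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Competitive Pricing in Data Markets:\\ A Convex Program for Non-Rivalrous Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For rivalrous goods and budget-constrained buyers, competitive equilibrium prices come from a convex program, maximize revenue, and leave no seller wanting to deviate. We ask how much of this survives for data, which is non-rivalrous. Call prices \emph{$c$-competitive} if every seller earns a $1/c$ fraction of the most she could earn at the buyers' current marginal values of money.

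Our main result is a convex program that extends the dual of the Eisenberg--Gale program to non-rivalrous goods and yields anonymous $e$-competitive prices. It gives a polynomial-time algorithm for a $(1+e)$-approximate Nash equilibrium among data sellers, which also resists coalitions. Previously, approximate equilibria were only known to exist, and only against one seller's deviation to a linear price. Exactly competitive prices always exist, and approximate Nash equilibria become competitive as sellers become small, but both are \PPAD-hard to approximate within some constant factor. Finally, we show that the fraction of the optimal revenue that $c$-competitive prices can guarantee is exactly $(1+\sqrt{1-1/c})/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A dataset can be sold to every buyer at once. Its price therefore cannot come from equating demand with a scarce supply, and a theory of data markets needs some other account of where prices settle.

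For rivalrous goods and budget-constrained buyers with linear values, competitive equilibrium (CE) gives an unusually complete account. It solves a convex program \cite{EG59,CDG17}, it maximizes revenue \cite{FGL23}, and it is a Nash equilibrium among the sellers (see \cite{CGSS26b}). Chaudhury, Garg, Sharma, and Song \cite{CGSS26a} asked whether CE can play the same role for data. They found that the direct adaptation \cite{CGMS26} can lose a factor $\Omega(n)$ in revenue with $n$ buyers. They also showed that a supply-aware relaxation is compatible with optimal revenue, but that relaxation places no condition on the sellers' incentives. When each dataset has its own strategic seller, an exact Nash equilibrium may not exist \cite{CGSS26b}. We know of no earlier polynomial-time algorithm that finds prices with any constant guarantee of stability.

In this paper, we recover all three classical properties up to constant factors, using a single convex program, and we show that for each of them some loss is unavoidable.

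\paragraph{Utility for data.}
We use the model of \cite{CGSS26a}. There are $n$ buyers and $m$ divisible datasets, and dataset $j$ belongs to seller $j$. Buyer $i$ has a budget $b_i>0$ and gains $\tau_{i,j}x$ from an $x$ fraction of dataset $j$, where $\tau_{i,j}\ge0$. This linear form arises when records are Gaussian signals and buyers value precision. A buyer's utility is her total gain minus her payment. We assume that somebody values each dataset, and write $T:=\max_{i,j}\tau_{i,j}$. In computational statements, all inputs are rational.

As in \cite{CGSS26b,CGSS26c}, a seller may cut her dataset into finitely many \emph{shards}, whose sizes sum to $1$, and post a unit price for each. A buyer who takes an amount $x$ of a shard with price $p$ pays $px$. All buyers face the same prices. Shards are equivalent to piecewise-linear convex pricing functions, and a single shard is a linear price.

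Let $\OPT$ be the largest total revenue that shards can achieve. By \cite{CGSS26c}, optimal shards can be found by a polynomial-size linear program, and no choice of monotone lower-continuous pricing functions for the datasets earns more. In particular, $\OPT$ is at least the revenue of any linear prices.

\paragraph{Optimal demand bundles.}
Each buyer faces a fractional knapsack problem over the shards. By LP duality, buyer $i$'s bundle is optimal if and only if there is a \emph{multiplier} $\lambda_i\in(0,1]$ such that, with the \emph{paced values} $v_{i,j}:=\lambda_i\tau_{i,j}$,
\begin{enumerate}[label=(B\arabic*),noitemsep]
\item she buys all of each shard of $j$ priced below $v_{i,j}$, and none of any shard of $j$ priced above $v_{i,j}$;
\item she spends at most $b_i$, and exactly $b_i$ if $\lambda_i<1$.
\end{enumerate}
Thus $1/\lambda_i$ is her marginal value of money. An \emph{outcome} consists of shards, bundles, and multipliers that satisfy (B1) and (B2). We write $s_{i,j}$ for the payment of buyer $i$ to seller $j$, and $R_j:=\sum_i s_{i,j}$ for the revenue of seller $j$.

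\paragraph{Competitive prices.}
A seller who is small relative to the market cannot change the buyers' marginal values of money. She expects a record priced at $p$ to be bought by those whose paced value is at least $p$. For $v\in\R^n_{\ge0}$, let
\[
M(v):=\max_{p\ge0}\ p\cdot|\{i: v_i\ge p\}|=\max_{S\ne\emptyset}\ |S|\cdot\min_{i\in S}v_i .
\]
The most that such a seller can hope to earn is $M_j:=M(v_{1,j},\dots,v_{n,j})$.

\begin{definition}
For $c\ge1$, an outcome is \emph{$c$-competitive} if $R_j\ge M_j/c$ for every seller $j$. It is \emph{competitive} if it is $1$-competitive.
\end{definition}

If each unit could be sold only once, $M_j$ would be $\max_i v_{i,j}$. The condition $R_j=M_j$ would then say that good $j$ sells out at the highest paced value, which is the classical CE.

We also study the pricing game of \cite{CGSS26b}, in which sellers do anticipate their effect on the buyers. An outcome is a \emph{$c$-NE} if no seller can earn more than $c$ times her revenue by posting other shards, after which the buyers again choose optimal bundles. None of our results depends on how buyers break ties after a deviation.

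\section{Overview of Our Results}
\label{sec:overview}

We state the results and their main ideas here. The proofs are in \cref{sec:algo,sec:inapprox,sec:revenue,sec:stable}.

\subsection{Difference from Rivalrous Markets}

With rivalrous goods, the equilibrium multipliers and prices solve the dual of the quasi-linear Eisenberg--Gale program \cite{CDG17}: minimize $\sum_j t_j-\sum_i b_i\ln\lambda_i$ subject to $t_j\ge\max_i v_{i,j}$ and $\lambda_i\le1$.

The obvious extension to data imposes $t_j\ge M_j$ instead. It fails for two reasons. First, $M$ is a maximum of minima, so convexity is lost. Second, the optimality conditions charge a dataset's whole revenue to its marginal buyer, whereas a posted price charges all of its buyers equally.

Replacing the minimum by a geometric mean repairs both defects. What remains is to ensure that one anonymous price attracts exactly the buyers whom the program selects. A factorial achieves this:
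\begin{equation}
\label{pgm:cp}\tag{CP}
\begin{aligned}
\min_{t>0,\ \lambda\in(0,1]^n}\quad&\sum_{j=1}^m t_j-\sum_{i=1}^n b_i\ln\lambda_i\\
\text{subject to}\quad&\prod_{i\in S}\lambda_i\tau_{i,j}\le\frac{t_j^{|S|}}{|S|!}\qquad\text{for all } j\in[m],\ S\subseteq[n].
\end{aligned}
\end{equation}
In the variables $\ln\lambda_i$ and $\ln t_j$, the objective is convex and the constraints are linear. Keeping only the constraints with $|S|=1$ gives back the rivalrous program.

\subsection{Buyer Behavior and Structured Solutions}

Call a price $p\ge0$ and a set $S\subseteq[n]$ \emph{consistent} with $v\in\R^n_{\ge0}$ if $v_i\ge p$ for all $i\in S$ and $v_i\le p$ for all $i\notin S$. Let $K(v)$ be the convex hull of the vectors $p\one_S$ over all consistent pairs $(p,S)$. Let $\lambda_{\min}\in(0,1]$ be the largest number with $\lambda_{\min}\sum_j\tau_{i,j}\le b_i$ for all $i$.

\begin{lemma}
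\label{lem:basic}
\begin{enumerate}[label=(\alph*),noitemsep]
\item If the paced values of a dataset are $v$, then the payment vectors allowed by \textup{(B1)}, over all ways of pricing it, are exactly the points of $K(v)$.
\item Every $s\in K(v)$ satisfies $s_i\le v_i$ and $\sum_i s_i\le M(v)$, and $s_i\ge s_k$ whenever $v_i>v_k$.
\item In every outcome, $\lambda_i\ge\lambda_{\min}$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Subdivide the shards so that each buyer takes each shard in full or not at all. A shard of size $z$ and price $p$, taken by the set $S$, contributes $zp\one_S$, and (B1) says that $(p,S)$ is consistent. Conversely, any convex combination describes such shards. This proves (a). Part (b) holds for each $p\one_S$, and hence on $K(v)$. For (c), if $\lambda_i<1$, then $b_i=\sum_j s_{i,j}\le\lambda_i\sum_j\tau_{i,j}$.
\end{proof}

Records that nobody buys can be given away without changing any payment or multiplier. After this, some buyer of highest paced value can be taken to hold the whole dataset. So all our outcomes can be assumed to clear the market in the supply-aware sense of \cite{CGSS26a}.

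\subsection{Approximation Algorithm}

Let $\gamma_k:=k/(k!)^{1/k}$. This is the geometric mean of the $k$ increasing numbers $1,\,2,\,(3/2)^2,\dots,(k/(k-1))^{k-1}$, all below $e$. Hence $\gamma_k$ increases with $k$, and $\gamma_k\le e^{1-1/k}$.

\begin{theorem}
\label{thm:cp}
Program \eqref{pgm:cp} has an optimal solution. For every optimal solution $(t,\lambda)$, there is a $\gamma_n$-competitive outcome with multipliers $\lambda$ and revenues $R_j=t_j$. It has at most $m+n$ shards, so all but at most $n$ datasets are priced linearly.
\end{theorem}

The optimum of \eqref{pgm:cp} can be irrational, and a small error in a buyer's spending can change her multiplier drastically. We therefore solve a linear version of the program exactly. That version also lets us mix in revenue-optimal shards.

\begin{theorem}
\label{thm:algo}
Given a market and a rational $\eps\in(0,1]$, one can compute in polynomial time an $(e/\eps)$-competitive outcome with total revenue at least $(1-\eps)\OPT$. In particular, one can compute an $e$-competitive outcome.
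\end{theorem}

\Cref{prop:potential} shows that no convex program of this form has a factor below $\gamma_n$.

\subsection{Computational Inapproximability}

Unlike in the rivalrous case, the factor cannot be brought down to $1$.

\begin{theorem}
\label{thm:hard}
Finding a $(1+10^{-9})$-competitive outcome is \PPAD-hard. This holds even if each buyer values $O(1)$ datasets and each dataset is valued by $O(1)$ buyers.
\end{theorem}

The reduction uses exactly the feature that \eqref{pgm:cp} removes: the marginal buyer of a dataset sets the payments of many others, while they have no effect on hers. We leave open where the threshold of tractability lies between $1+10^{-9}$ and $e$.

\subsection{Compatibility with Revenue Maximization}

For rivalrous goods, competition costs no revenue. For data, we determine its cost exactly.

\begin{theorem}
\label{thm:frontier}
Let $c\ge1$ and $\rho(c):=\frac12\big(1+\sqrt{1-1/c}\big)$. Every market has a $c$-competitive outcome with total revenue at least $\rho(c)\cdot\OPT$. No larger constant is possible, even with one dataset.
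\end{theorem}

So competitive outcomes always exist and can guarantee half of the optimal revenue. For $\eps\le1/2$, guaranteeing $(1-\eps)\OPT$ requires $c\ge1/(4\eps(1-\eps))$, so the trade-off in \cref{thm:algo} is optimal up to a constant factor.

\subsection{Compatibility with Nash Equilibrium}

Although its definition treats sellers as small, a $c$-competitive outcome is stable against sellers of any size, and against cartels.

\begin{theorem}
\label{thm:stable}
Start from a $c$-competitive outcome, and let any set $J$ of sellers change their prices.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If they post shards, their total revenue is at most $(1+c)\sum_{j\in J}R_j$.
\item If they post arbitrary nondecreasing lower semicontinuous pricing functions $q_j$ with $q_j(0)=0$, their total revenue is at most $(1+\sqrt c)^2\sum_{j\in J}R_j$.
\end{enumerate}
\end{theorem}

Taking $J=[m]$ shows that \emph{every} $c$-competitive outcome earns at least $\OPT/(1+c)$.

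Conversely, the two notions meet when sellers are small. In the \emph{$r$-split market}, each dataset is divided into $r$ equal parts, each with its own seller. Let $\mu$ be $\lambda_{\min}$ times the smallest positive $\tau_{i,j}$. By \cref{lem:basic}, every positive paced value lies in $[\mu,T]$.

\begin{theorem}
\label{thm:limit}
Let $\delta\in(0,1)$. There is an $r_0$, polynomial in $n$, $1/\delta$, and $T/\mu$, such that for all $r\ge r_0$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item The $r$-split market has a $(1+\delta)$-NE.
\item Given any $(1+\delta)$-NE of the $r$-split market with all budgets raised by $2T/r$, one can compute in polynomial time a $(1+2\delta)$-competitive outcome of the original market with the same shards.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:nash}
A $2$-NE always exists, and a $(1+e)$-NE can be computed in polynomial time. Both guarantees also hold against coalitions. For some constant $\delta>0$, finding a $(1+\delta)$-NE is \PPAD-hard, even in markets that are guaranteed to have one.
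\end{corollary}

\section{Further Related Work}

\paragraph{Data economics.}
Linear revenue maximization is {\sf APX}-hard and has a $(1-1/e)$-approximation \cite{CGSS26a}, while shards make the monopolist's problem tractable \cite{CGSS26c}. The closest work is \cite{CGSS26b}. It shows that exact Nash equilibria can fail to exist even with shards. Using Brouwer's theorem, it also shows that on any given price grid there is a profile from which no single seller can more than double her revenue by moving to a \emph{linear} price. \Cref{cor:nash}, which uses no grid, gets the same factor against all shard deviations and all coalitions, and adds an algorithm and a hardness result. Buyers in \cite{CGSS26b} do not value unspent money, and \cref{rem:linear} carries our positive guarantees over to that model. Our example in \cref{sec:revenue} has the pattern of one rich buyer and many poor ones used in these papers. In \cite{HPD26}, equilibria are restored by letting sellers price each buyer separately.

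\paragraph{Competitive equilibrium.}
The multipliers are those of pacing equilibria \cite{CKP22}, which are \PPAD-hard to compute in second-price auctions \cite{CKK24}. Sellers who set their own prices while treating the marginal value of money as given are standard in the theory of monopolistic competition \cite{DS77}, which Romer \cite{Rom90} applied to non-rivalrous goods. Our definition is a version of this idea for Fisher markets.

\paragraph{Public goods.}
Oakland \cite{Oak74} studied competition for excludable public goods in which different units carry different prices. Convex programs are known for Lindahl equilibria \cite{FGM16,KP25}, but their prices are personalized. In \eqref{pgm:cp}, the buyers of a shard split a revenue target equally, as in \cite{MS01}, and the term $\ln|S|!$ is Rosenthal's potential \cite{Ros73} for this rule on a logarithmic scale. We have not seen this potential combined with the Eisenberg--Gale program before.

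\section{Approximation Algorithm}
\label{sec:algo}

Let $\mathcal S_j$ be the family of nonempty sets of buyers who all have $\tau_{i,j}>0$. The constraints of \eqref{pgm:cp} for other sets hold trivially.

\subsection{The Convex Program}

\begin{proof}[Proof of \cref{thm:cp}]
Put $u_i=\ln\lambda_i$ and $y_j=\ln t_j$. The program minimizes $\sum_j e^{y_j}-\sum_i b_iu_i$ subject to $u\le0$ and
\[
\sum_{i\in S}(u_i+\ln\tau_{i,j})+\ln|S|!\le|S|\,y_j\qquad(j\in[m],\ S\in\mathcal S_j).
\]
It is feasible. On a sublevel set, $u$ is bounded and $y$ is bounded above, and the singleton constraints bound $y$ below. So an optimum exists.

The constraints are linear, so every optimum has KKT multipliers $\pi_{j,S}\ge0$, positive only on tight constraints, such that
\begin{equation}
\label{eq:kkt}
\sum_{S}|S|\,\pi_{j,S}=t_j,
\qquad
\sum_j\sum_{S\ni i}\pi_{j,S}\le b_i\quad\text{with equality if }\lambda_i<1.
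\end{equation}
Fix the values of these $m+n$ sums and pass to a basic solution supported on the tight constraints. Then at most $m+n$ of the $\pi_{j,S}$ are positive.

For each positive $\pi_{j,S}$, create a shard of dataset $j$ with price $t_j/|S|$ and size $|S|\pi_{j,S}/t_j$, and give it in full to the buyers in $S$. By \eqref{eq:kkt}, the sizes sum to $1$. Each member of $S$ pays $\pi_{j,S}$ for this shard, so $R_j=t_j$ and (B2) holds.

We now check (B1). Let $k=|S|$. Tightness means $\prod_{i\in S}v_{i,j}=t_j^k/k!$. Comparing this with the constraints for $S\setminus\{i\}$ and $S\cup\{i\}$ gives
\[
v_{i,j}\ge\frac{t_j}{k}\quad\text{for }i\in S,
\qquad\qquad
v_{i,j}\le\frac{t_j}{k+1}\quad\text{for }i\notin S.
\]
So the price $t_j/k$ attracts exactly the members of $S$.

Finally, take any nonempty set $S$, of size $k$. Its constraint gives $\min_{i\in S}v_{i,j}\le t_j/(k!)^{1/k}$. Hence $k\min_{i\in S}v_{i,j}\le\gamma_kt_j\le\gamma_nt_j$, and so $M_j\le\gamma_nR_j$.
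\end{proof}

\subsection{Computing an Outcome}

The gap between $t_j/k$ and $t_j/(k+1)$ leaves room to round the logarithms.

\begin{proof}[Proof of \cref{thm:algo}]
Compute revenue-optimal shards by the linear program of \cite{CGSS26c}, and scale their sizes by $1-\eps$. Call these the \emph{fixed} shards. We will price the remaining $\eps$ fraction of each dataset.

\paragraph{The linear program.}
Let $\beta=1+1/(14n)$, so that $\beta^7\le e^{1/(2n)}\le1+1/n$. Let $\ell:(0,\infty)\to\R$ be the piecewise-linear function that interpolates $\ell(\beta^k)=k$ for $k\in\mathbb Z$. It is strictly increasing, $\ell(1)=0$, and $|\ell(x)-\log_\beta x|\le1$. Let $\psi$ be a convex function with slope $\beta^k$ on $[k,k+1]$ for each $k\in\mathbb Z$. Its subgradients at $y$ lie in $[\beta^{y-1},\beta^y]$. Let $L$ be the least positive integer with $\beta^{-L}\sum_j\tau_{i,j}<b_i$ for all $i$.

For each buyer $i$, define the convex function
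\[
F_i(u):=\sum_f p_fz_f\cdot\max\big(0,\ u-\ell(p_f/\tau_{i,j(f)})\big).
\]
Here $f$ ranges over the fixed shards with $p_f>0$ and $\tau_{i,j(f)}>0$, and $p_f$, $z_f$, $j(f)$ are the price, size, and dataset of $f$. We solve
\begin{equation}
\label{pgm:lp}
\begin{aligned}
\min_{y,\ u\in[-L,0]^n}\quad&\eps\beta^{-3}\sum_j\psi(y_j)+\sum_i\big(F_i(u_i)-b_iu_i\big)\\
\text{subject to}\quad&\sum_{i\in S}\big(u_i+\ell(\tau_{i,j})\big)+\sum_{h=1}^{|S|}\ell(h)\le|S|\,y_j\qquad(j\in[m],\ S\in\mathcal S_j).
\end{aligned}
\end{equation}
The numbers $L$, $|\ell(\tau_{i,j})|$, and $\ell(n)$ are polynomial in the input length. At an optimum, each $y_j$ takes its least feasible value given $u$, so it lies in a polynomially bounded interval. We keep only the pieces of $\psi$ on a slightly larger interval and extend $\psi$ linearly outside it.

Then \eqref{pgm:lp} is a linear program whose coefficients have polynomial bit length. For each $j$ and each size $|S|$, the most violated constraint is found by sorting. So the ellipsoid method finds, in polynomial time, an exact optimal solution and an optimal dual solution of polynomial support \cite[Chapter~6]{GLS88}.

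\paragraph{Optimality conditions.}
Set $\lambda_i=\ell^{-1}(u_i)$, which is rational. For the analysis, let $t_j=\beta^{y_j}$. The dual solution gives numbers $\pi_{j,S}\ge0$, positive only on tight constraints, and numbers $\xi_{i,f}\in[0,1]$. We have $\xi_{i,f}=1$ if $p_f<v_{i,j(f)}$, and $\xi_{i,f}=0$ if $p_f>v_{i,j(f)}$. Moreover,
\begin{equation}
\label{eq:lp-kkt}
\eps\beta^{-4}t_j\le\sum_S|S|\,\pi_{j,S}\le\eps\beta^{-3}t_j ,
\end{equation}
and the quantity $\sigma_i:=\sum_fp_fz_f\xi_{i,f}+\sum_j\sum_{S\ni i}\pi_{j,S}$ satisfies $\sigma_i\le b_i$ if $u_i>-L$, and $\sigma_i\ge b_i$ if $u_i<0$.

\paragraph{The outcome.}
Let $\pi_{j,S}>0$ and $k=|S|$. Compare the tight constraint with those for $S\setminus\{i\}$ and $S\cup\{i\}$. Each comparison involves three values of $\ell$, so
\[
v_{i,j}\ge\beta^{-3}\,\frac{t_j}{k}\quad\text{for }i\in S,
\qquad\qquad
v_{i,j}\le\beta^{3}\,\frac{t_j}{k+1}\quad\text{for }i\notin S.
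\]
Since $\beta^6<1+1/k$, every member of $S$ has a strictly higher paced value than every non-member. Create a shard with price $p=\min_{i\in S}v_{i,j}$ and size $\pi_{j,S}/p$, and give it in full to $S$.

By \eqref{eq:lp-kkt}, the new shards of dataset $j$ have total size at most $\beta^3\sum_S|S|\pi_{j,S}/t_j\le\eps$. Any remainder gets price $0$. Buyer $i$ also takes a $\xi_{i,f}$ fraction of each fixed shard $f$ in the sum defining $F_i$, and all free shards. Now (B1) holds, and buyer $i$ spends $\sigma_i$.

If $u_i=-L$, then \cref{lem:basic} gives $\sigma_i\le\beta^{-L}\sum_j\tau_{i,j}<b_i$, contradicting $\sigma_i\ge b_i$. So $u_i>-L$ for all $i$, and (B2) holds.

Lastly, each buyer with $\lambda_i=1$ buys more of the shards priced exactly at her value, until either they or her budget run out. This preserves (B1) and (B2) and lowers no revenue.

\paragraph{The guarantees.}
For $S\in\mathcal S_j$, the constraint in \eqref{pgm:lp} gives $|S|!\prod_{i\in S}v_{i,j}\le(\beta^3t_j)^{|S|}$. As before, this yields $M_j\le\beta^3\gamma_nt_j$. By \eqref{eq:lp-kkt}, $R_j\ge\eps\beta^{-4}t_j$. Therefore
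\[
M_j/R_j\le\beta^7\gamma_n/\eps\le e^{1/(2n)}e^{1-1/n}/\eps<e/\eps .
\]
Each buyer either spends her whole budget or buys every shard priced at most her value. In both cases, she pays at least $1-\eps$ times what she pays under the revenue-optimal shards.
\end{proof}

\subsection{Optimality of the Factor}

Eliminating $t$ puts \eqref{pgm:cp} in the form
\[
\min_{u\le0}\ \sum_jH\big((u_i+\ln\tau_{i,j})_{i\in[n]}\big)-\sum_ib_iu_i ,
\]
where $H$ is convex and its subgradients are the payments. No other choice of $H$ does better. Below, $e^u$ and $\ln v$ are taken coordinatewise.

\begin{proposition}
\label{prop:potential}
Let $H:\R^n\to\R$ be convex. Suppose that at every $u$ it has a subgradient $s\in K(e^u)$ with $\sum_is_i\ge M(e^u)/c$. Then $c\ge\gamma_n$.
\end{proposition}
\begin{proof}
Write $G(v)=H(\ln v)$, $a=(1,\frac12,\dots,\frac1n)$, and $g=(n!)^{-1/n}$. We integrate the given subgradients along segments in $u$-space and use \cref{lem:basic}(b). Since $M(xa)=x$ and $M(xg\one)=x\gamma_n$, for $0<x<1$ we get
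\[
G(a)-G(xa)\le1,\qquad G(g\one)-G(xg\one)\ge(1-x)\gamma_n/c .
\]
The segment from $\ln(xa)$ to $\ln(xg\one)$ has fixed length, and the subgradients on it are $O(x)$. So $G(xa)-G(xg\one)\to0$ as $x\to0$.

Inside the segment from $\ln a$ to $\ln(g\one)$, the coordinates strictly decrease with $i$, so $s_1\ge\dots\ge s_n$. The direction of this segment, $(\ln g+\ln i)_i$, increases with $i$ and sums to $0$. By Chebyshev's sum inequality, its inner product with $s$ is at most $0$. Hence $G(g\one)\le G(a)$. Letting $x\to0$ gives $\gamma_n/c\le1$.
\end{proof}

\section{Inapproximability Results}
\label{sec:inapprox}

We reduce from \textsc{Pure-Circuit}. An instance is a set of nodes, each the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to the following rules.
\begin{itemize}[noitemsep]
\item A \textsf{NOT} gate (one input) or \textsf{NOR} gate (two inputs) outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
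\item A \textsf{PURIFY} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{lemma}[Corollary 2.3 of \cite{DFHM22}]
\label{lem:pure}
\textsc{Pure-Circuit} is \PPAD-complete, even if the graph of edges from gate inputs to gate outputs is bipartite and has all in-degrees and out-degrees at most $2$.
\end{lemma}

It is convenient to pass through a variant of threshold games \cite{PP21,DFHM22}. We are given a loop-free digraph with in-degrees and out-degrees at most $2$, and a threshold $\theta_h\in\{0.3,0.5,0.7\}$ for each node $h$. We seek values $x_h\in[0,1]$ such that, with $X_h:=\sum_{g\to h}x_g$,
\begin{equation}
\label{eq:threshold}
X_h>\theta_h+0.1\ \Rightarrow\ x_h\le0.1,
\qquad\qquad
X_h<\theta_h-0.1\ \Rightarrow\ x_h\ge0.9 .
\end{equation}
This problem is \PPAD-hard by \cref{lem:pure}. Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and all others as $\bot$. Threshold $0.5$ implements \textsf{NOT} and \textsf{NOR}. For \textsf{PURIFY}, feed the input to two new nodes with thresholds $0.3$ and $0.7$, and follow each by a \textsf{NOT}. A pure input is copied to both outputs. Every input exceeds $0.4$ or is below $0.6$, so at least one output is pure.

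Next, we show that a nearly competitive seller must charge nearly her best price. For a dataset $j$, let $\phi(S):=|S|\min_{i\in S}v_{i,j}$ and $\phi(\emptyset):=0$.

\begin{lemma}
\label{lem:rigid}
Consider a $(1+10^{-9})$-competitive outcome and a dataset $j$ with all paced values at most $1.01$. Suppose that $\phi(S)\le(1-\frac1{7000})\phi(S^*)$ for all $S\ne S^*$, and let $p^*=\min_{i\in S^*}v_{i,j}$. Then, up to an error of $10^{-5}$, each buyer in $S^*$ pays $p^*$ for $j$ and every other buyer pays $0$.
\end{lemma}
\begin{proof}
Let $\delta=10^{-9}$. By \cref{lem:basic}, the payment vector is a convex combination $\sum zp\one_S$, in which each term has $p|S|\le\phi(S)\le M_j=p^*|S^*|$. Since $R_j\ge(1-\delta)M_j$, we have $\sum z(M_j-p|S|)\le\delta M_j$. So the terms with $S\ne S^*$ have total weight at most $7000\delta$, and the terms with $S=S^*$ satisfy $\sum z(p^*-p)\le\delta p^*$. Each payment is thus within $1.01\cdot7001\delta<10^{-5}$ of the claimed value.
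\end{proof}

\begin{proof}[Proof of \cref{thm:hard}]
Set $d=30$, $\omega=1/300$, $q=1-0.9\omega=0.997$, and $N=6000$. From an instance of \eqref{eq:threshold}, build the following market. All values not listed are $0$.
\begin{itemize}
\item A node $h$ with in-degree $k$ and out-degree $o$ has $d$ \emph{node buyers} $h_1,\dots,h_d$. Each has budget $q+o+kd(1-\omega)+d\omega\theta_h$.
\item For each edge $g\to h$ and each $a\in[d]$, there is an \emph{edge dataset}. Buyer $g_a$ values it at $1$, and each of $h_1,\dots,h_d$ values it at $1+2\omega$.
\item Each node buyer has her own \emph{guard dataset}, which she values at $1$. It is also valued at $q$ by $N$ new \emph{guards}, each with budget $2$.
\end{itemize}
A node buyer values at most $63$ datasets, so the errors from \cref{lem:rigid} in her spending total less than $10^{-3}$. Fix a $(1+10^{-9})$-competitive outcome. Guards cannot exhaust their budgets, so their multipliers are $1$.

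\paragraph{Guard datasets.}
Consider a node buyer with multiplier $\lambda$. Suppose $\lambda\ge q$. The set consisting of her and her guards has $\phi=(N+1)q$, and every other set has $\phi\le Nq$. By \cref{lem:rigid}, she pays $q$ for the guard dataset, up to the error.

Suppose instead that $\lambda\le1-\omega$. The set of her guards has $\phi=Nq$. Every other set has $\phi\le(N-1)q$, because $(N+1)(1-\omega)<5981<(N-1)q$. So she pays at most $10^{-5}$ for the guard dataset. Payments never exceed values, so her total spending is at most
\[
10^{-5}+o+kd(1+2\omega)\le o+kd(1-\omega)+0.61 .
\]
This is below her budget, which contradicts (B2). Hence every node buyer has $\lambda\in(1-\omega,1]$, and we can define
\[
x_h:=\frac1d\sum_{a=1}^d\frac{\lambda_{h_a}-(1-\omega)}{\omega}\in[0,1].
\]

\paragraph{Edge datasets.}
Consider the dataset for $g\to h$ and $a$. The buyers of $h$ have paced values above $(1+2\omega)(1-\omega)>1\ge\lambda_{g_a}$. So the set of all $d+1$ interested buyers has $\phi=(d+1)\lambda_{g_a}>30.8$. Every other set has $\phi\le d(1+2\omega)=30.2$. By \cref{lem:rigid}, each of these $d+1$ buyers pays $\lambda_{g_a}$, up to the error.

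\paragraph{Decoding.}
A buyer of node $h$ with multiplier $\lambda$ therefore spends $o\lambda+kd(1-\omega)+d\omega X_h$ on edge datasets, up to the error. Let $P$ be her payment for the guard dataset. Since $d\omega=0.1$, her spending minus her budget is, up to the error,
\[
(P-q)-o(1-\lambda)+0.1\,(X_h-\theta_h).
\]

Let $X_h>\theta_h+0.1$. If $\lambda\ge q$, she overspends by at least $0.01-0.006-0.001>0$, which is impossible. So $\lambda<q$ for every buyer of $h$, and $x_h\le0.1$.

Let $X_h<\theta_h-0.1$. If $\lambda\ge q$, then $P=q$ up to the error. If $\lambda<q$, then $P\le\lambda<q$. Either way, at least $0.01-0.001>0$ of her budget is unspent. So $\lambda=1$ for every buyer of $h$, and $x_h=1$.

Thus $x$ satisfies \eqref{eq:threshold}.
\end{proof}

\section{Competition and Revenue}
\label{sec:revenue}

We now prove \cref{thm:frontier}. For weights $w\in[0,1]^n$, let $M_j^w:=\max_{p\ge0}p\sum_{i:\,\tau_{i,j}\ge p}w_i$. The following bound is weak duality for the monopolist's problem.

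\begin{lemma}
\label{lem:dual}
For every $w\in[0,1]^n$, we have $\OPT\le\sum_i(1-w_i)b_i+\sum_jM_j^w$.
\end{lemma}
\begin{proof}
In any outcome, a $1-w_i$ share of buyer $i$'s payment is at most $(1-w_i)b_i$. A shard of $j$ with size $z$ and price $p$ is bought only by buyers with $\tau_{i,j}\ge p$. So the $w$-weighted payments for it total at most $zM^w_j$.
\end{proof}

We will put weight only on buyers with $\lambda_i=1$. Each seller then mixes two prices: one that keeps her competitive, and one that pays for her term in \cref{lem:dual}. Write $\rho=\rho(c)\in[\frac12,1)$, so that $4\rho(1-\rho)=1/c$.

\begin{lemma}
\label{lem:mix}
Let $\lambda\in(0,1]^n$ and $w\in[0,1]^n$ be such that $w_i>0$ implies $\lambda_i=1$. For each $j$, there is an $s\in K(v_{1,j},\dots,v_{n,j})$ with
\begin{equation}
\label{eq:two}
\sum_is_i\ge M_j/c
\qquad\text{and}\qquad
\sum_i(1-\rho+\rho w_i)\,s_i\ge\rho M_j^w .
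\end{equation}
\end{lemma}
\begin{proof}
Buyers of positive weight have $v_{i,j}=\tau_{i,j}$. So $M^w_j=xM_j$ for some $x\in[0,1]$. Let $s'$ be the payment vector when a price attaining $M_j$ is paid by all buyers whose paced value is at least that price. Define $s''$ in the same way from a price attaining $M_j^w$.

For $s'$, the two sums in \eqref{eq:two} are at least $M_j$ and $(1-\rho)M_j$. For $s''$, both are at least $xM_j$, because $1-\rho+\rho w_i\ge w_i$.

If $\rho x\le1-\rho$, take $s=s'$. Otherwise, take $s=zs'+(1-z)s''$, where
\[
z=\frac{(1-\rho)x}{x-1+\rho}\in(0,1).
\]
Divided by $M_j$, the second sum is at least $z(1-\rho)+(1-z)x=\rho x$. The first is at least
\[
z+(1-z)x=\frac{\rho x^2}{x-1+\rho}\ge4\rho(1-\rho),
\]
where the inequality is equivalent to $(x-2(1-\rho))^2\ge0$.
\end{proof}

\begin{proof}[Proof of \cref{thm:frontier}]
\emph{Existence.} Let $\lambda_0=\lambda_{\min}/2$. Encode buyer $i$'s multiplier and weight by a single number $\zeta_i\in[\lambda_0,2]$, with $\lambda_i=\min(\zeta_i,1)$ and $w_i=\max(\zeta_i-1,0)$. Define a correspondence on pairs $(\zeta,s)\in[\lambda_0,2]^n\times[0,T]^{n\times m}$ as follows.
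\begin{itemize}[noitemsep]
\item The new $j$-th column of $s$ is any point of $K(v_{1,j},\dots,v_{n,j})$ that satisfies \eqref{eq:two}.
\item The new $\zeta_i$ is any maximizer of $\zeta'\cdot(b_i-\sum_js_{i,j})$ over $\zeta'\in[\lambda_0,2]$.
\end{itemize}
Its values are convex, and they are nonempty by \cref{lem:mix}. Consistency is a closed condition, so $K$ has a closed graph by Carath\'eodory's theorem. Also, $M_j$ and $M_j^w$ are continuous in $\zeta$. Hence Kakutani's theorem gives a fixed point.

If buyer $i$ overspent there, then $\zeta_i=\lambda_0$, and so $\sum_js_{i,j}\le\lambda_0\sum_j\tau_{i,j}<b_i$, a contradiction. If she underspends, then $\zeta_i=2$, so $\lambda_i=w_i=1$. Thus (B2) holds, and \cref{lem:basic}(a) gives an outcome, which is $c$-competitive by \eqref{eq:two}. Every buyer with $w_i<1$ spends exactly $b_i$. So \cref{lem:dual} and \eqref{eq:two} give
\[
\OPT\le\sum_{i,j}(1-w_i)s_{i,j}+\frac1\rho\sum_{i,j}(1-\rho+\rho w_i)s_{i,j}=\frac1\rho\sum_jR_j .
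\]

\emph{Tightness.} Take one dataset, valued at $1$ by everyone. There are $N>2c$ poor buyers with budget $1/N$ each, and one rich buyer with budget $1$. Price $1$ extracts every budget, so $\OPT=2$.

Consider a $c$-competitive outcome with revenue $R$, and let $v$ be the least multiplier of a poor buyer. Then $Nv\le M_1\le cR$, so $v\le2c/N<1$. That buyer therefore spends $1/N$, all on shards priced at most $v$. So these shards have total size $z\ge1/(Nv)\ge1/(cR)$. The rich buyer pays at most $zv+1-z$. Hence
\[
R\le2-z(1-v)\le2-\frac{1-2c/N}{cR}.
\]
This rearranges to $(R-1)^2\le1-1/c+2/N$. As $N\to\infty$, the resulting bound on $R/\OPT$ tends to $\rho(c)$.
\end{proof}

\section{Stability against Strategic Sellers}
\label{sec:stable}

\subsection{Sellers of Any Size}

\begin{proof}[Proof of \cref{thm:stable}]
Throughout, $\lambda_i$, $v_{i,j}$, and $M_j$ refer to the original outcome. Let $s_i:=\sum_{j\in J}s_{i,j}$.

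\emph{Part (a).} Let $\lambda_i'$ be a multiplier for buyer $i$'s new bundle. Suppose $\lambda_i'>\lambda_i$. Then $\lambda_i<1$, so she used to spend her whole budget. By (B1), she still buys everything she used to pay for outside $J$. So she now pays $J$ at most $s_i$.

The buyers with $\lambda_i'\le\lambda_i$ buy only shards of $j$ priced at most $v_{i,j}$. Together, they pay at most $zM_j$ for a shard of size $z$. So the new revenue of $J$ is at most $\sum_{j\in J}(R_j+M_j)\le(1+c)\sum_{j\in J}R_j$.

\emph{Part (b).} Suppose buyer $i$ now takes amounts $x=(x_j)_{j\in J}$ from $J$ and pays $Q$ for them. We claim that for every $x'\le x$, with cost $Q'$,
\begin{equation}
\label{eq:exchange}
\sum_{j\in J}v_{i,j}(x_j-x_j')\ge D:=Q-\max(Q',s_i).
\end{equation}
We may assume $D>0$. Switching to $x'$ frees $Q-Q'\ge D$ dollars. If $\lambda_i=1$, keeping this money is worth at least $D/\lambda_i$. If $\lambda_i<1$, she used to spend $b_i-s_i$ outside $J$, on shards that yield at least $1/\lambda_i$ per dollar. She now spends at most $b_i-Q$ there, so at least $Q-s_i\ge D$ dollars' worth of those shards is unbought. Again the freed money is worth at least $D/\lambda_i$. Since $x$ is optimal, \eqref{eq:exchange} follows.

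Let $\theta=1+\sqrt c$ and $\kappa=\theta/(\theta-1)$. The buyers with $Q\le\theta s_i$ pay $J$ at most $\theta\sum_{j\in J}R_j$ in total.

For any other buyer, $D\ge(Q-Q')/\kappa$. Applying \eqref{eq:exchange} to one coordinate at a time gives
\[
\kappa v_{i,j}x_j-q_j(x_j)\ge\kappa v_{i,j}x_j'-q_j(x_j')\qquad\text{for all }x_j'\le x_j .
\]
So $x_j$ is at most the largest maximizer of $a\mapsto\kappa v_{i,j}a-q_j(a)$ on $[0,1]$. Hence she pays seller $j$ no more than a buyer with value $\kappa v_{i,j}$ and no budget would.

For one divisible good and buyers with linear values and no budgets, no menu earns more than the best single price \cite{Mye81}. So these buyers pay seller $j$ at most $\kappa M_j$ in total. The overall factor is $\theta+\kappa c=(1+\sqrt c)^2$.
\end{proof}

\begin{remark}
\label{rem:linear}
In \cite{CGSS26b}, buyers maximize value within their budgets, ignore unspent money, and never buy worthless data. Scaling all values does not change that model, so scale them until every positive $\tau_{i,j}$ exceeds $c\sum_kb_k$. In a $c$-competitive outcome, $v_{i,j}\le M_j\le cR_j\le c\sum_kb_k$. So every buyer who values anything has $\lambda_i<1$, and her bundle is optimal in that model too. The proof of \cref{thm:stable} goes through with $\lambda_i'\in(0,\infty]$.

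Moreover, in a competitive outcome, and in the output of \cref{thm:algo} for $\eps=1$, each buyer takes in full every shard with $0<p\le v_{i,j}$. So the revenues do not depend on how buyers break ties between shards. Hence the positive statements of \cref{cor:nash} hold in that model as well.
\end{remark}

\subsection{Small Sellers}

\begin{proof}[Proof of \cref{thm:limit}]
We measure sizes and prices in units of the original datasets.

\emph{Part (a).} Let $\eta=\delta/3$, and let $\Gamma$ be the set of prices $\mu(1+\eta)^k$, for integers $k\ge0$, that are at most $(1+\eta)T$. In each dataset, reserve one shard of size $\eta/|\Gamma|$ at each price in $\Gamma$.

Repeat the fixed-point argument of \cref{sec:revenue} with a different set of allowed payment vectors for dataset $j$. Allow any sum of a payment vector permitted by (B1) on the reserved shards and a vector $(1-\eta)s$, where $s\in K(v_{1,j},\dots,v_{n,j})$ and $\sum_is_i=M_j$. These sets are nonempty and convex and have a closed graph. We obtain an outcome with $R_j\ge(1-\eta)M_j$. Divide every shard and every purchase evenly among the $r$ sellers of its dataset.

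Now let one seller deviate. Suppose some buyer's new multiplier exceeds $(1+\eta)\lambda_i$. Then $\lambda_i<1$, so she used to spend her whole budget, and she values some dataset $j$. She still buys everything she used to pay for from the other sellers. She also buys their reserved shards of $j$ at the price of $\Gamma$ in $(v_{i,j},(1+\eta)v_{i,j}]$, which she did not buy before. For $r\ge2$, these cost at least $\eta\mu/(2|\Gamma|)$. She used to pay the deviator at most $T/r$. So she exceeds her budget once $r>2|\Gamma|T/(\eta\mu)$.

Hence no multiplier grows by a factor of more than $1+\eta$. A deviating seller of dataset $j$ thus earns at most $(1+\eta)M_j/r$, and she used to earn at least $(1-\eta)M_j/r$. The ratio is at most $1+\delta$.

\emph{Part (b).} Let $\Delta=2T/r$. Remove each buyer's purchases, lowest value per dollar first, until she spends at most $b_i$. The trimmed bundle is optimal for budget $b_i$; let $\lambda_i$ be a multiplier for it. This gives an outcome of the original market, in which each dataset has lost at most $n\Delta$ in revenue.

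Return to the equilibrium, and let one seller of $j$ deviate to a single price $p$. We claim that every buyer with $v_{i,j}>p$ buys this seller's whole part. Otherwise, her new multiplier is below $\lambda_i\le1$, so she spends $b_i+\Delta$. But then everything she pays for from other sellers belongs to her trimmed bundle, which costs at most $b_i$, and the deviator's part costs at most $T/r<\Delta$. This is a contradiction.

So each seller of $j$ can earn arbitrarily close to $M_j/r$ by deviating. In the equilibrium, the sellers of $j$ therefore earn at least $M_j/(1+\delta)$ together. After trimming,
\[
R_j\ge\frac{M_j}{1+\delta}-\frac{2nT}{r}.
\]
Since $M_j\ge\mu$, this is at least $M_j/(1+2\delta)$ once $r\ge12nT/(\delta\mu)$.
\end{proof}

\begin{proof}[Proof of \cref{cor:nash}]
The positive statements follow from \cref{thm:stable}(a), applied to \cref{thm:frontier} with $c=1$ and to \cref{thm:algo} with $\eps=1$.

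For hardness, let $\delta=10^{-9}/2$. The markets built in \cref{sec:inapprox} have $T/\mu=O(1)$, so $r_0$ is polynomial in $n$. Take $r=r_0$, raise all budgets by $2T/r$, and split the datasets. Raising budgets does not decrease $\mu$, so this market has a $(1+\delta)$-NE by \cref{thm:limit}(a). By \cref{thm:limit}(b), any such equilibrium yields a $(1+10^{-9})$-competitive outcome of the original market, which is \PPAD-hard to find by \cref{thm:hard}.
\end{proof}

\begin{thebibliography}{CGSS26a}

\bibitem[CDG$^+$17]{CDG17}
R.~Cole, N.~R.~Devanur, V.~Gkatzelis, K.~Jain, T.~Mai, V.~V.~Vazirani, and S.~Yazdanbod.
Convex program duality, Fisher markets, and Nash social welfare.
In \emph{EC}, 2017.

\bibitem[CGMS26]{CGMS26}
B.~R.~Chaudhury, J.~Garg, A.~Murhekar, and J.~Song.
Data pricing via competitive equilibrium.
In \emph{WWW}, 2026.

\bibitem[CGSS26a]{CGSS26a}
B.~R.~Chaudhury, J.~Garg, E.~Sharma, and J.~Song.
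Revenue-optimal pricing for budget-constrained buyers in data markets.
arXiv:2602.13897, 2026.

\bibitem[CGSS26b]{CGSS26b}
B.~R.~Chaudhury, J.~Garg, E.~Sharma, and J.~Song.
Equilibrium pricing in oligopolistic data markets.
In \emph{ICML}, 2026. arXiv:2608.14018.

\bibitem[CGSS26c]{CGSS26c}
B.~R.~Chaudhury, J.~Garg, E.~Sharma, and J.~Song.
Non-linear pricing restores tractability for a data seller.
arXiv:2609.36589, 2026.

\bibitem[CKK24]{CKK24}
X.~Chen, C.~Kroer, and R.~Kumar.
The complexity of pacing for second-price auctions.
\emph{Mathematics of Operations Research}, 49(4):2109--2135, 2024.

\bibitem[CKP$^+$22]{CKP22}
V.~Conitzer, C.~Kroer, D.~Panigrahi, O.~Schrijvers, E.~Sodomka, N.~E.~Stier-Moses, and C.~Wilkens.
Pacing equilibrium in first-price auction markets.
\emph{Management Science}, 68(12):8515--8535, 2022.

\bibitem[DFHM22]{DFHM22}
A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos.
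Pure-Circuit: Strong inapproximability for PPAD.
In \emph{FOCS}, 2022. arXiv:2209.15149.

\bibitem[DS77]{DS77}
A.~K.~Dixit and J.~E.~Stiglitz.
Monopolistic competition and optimum product diversity.
\emph{American Economic Review}, 67(3):297--308, 1977.

\bibitem[EG59]{EG59}
E.~Eisenberg and D.~Gale.
Consensus of subjective probabilities: The pari-mutuel method.
\emph{Annals of Mathematical Statistics}, 30(1):165--168, 1959.

\bibitem[FGL23]{FGL23}
S.~Finster, P.~W.~Goldberg, and E.~Lock.
Competitive and revenue-optimal pricing with budgets.
arXiv:2310.03692, 2023.

\bibitem[FGM16]{FGM16}
B.~Fain, A.~Goel, and K.~Munagala.
The core of the participatory budgeting problem.
In \emph{WINE}, 2016.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[HPD26]{HPD26}
How to price data: A market equilibrium based approach.
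arXiv:2612.38478, 2026.

\bibitem[KP25]{KP25}
C.~Kroer and D.~Peters.
Computing Lindahl equilibrium for public goods with and without funding caps.
arXiv:2503.16414, 2025.

\bibitem[MS01]{MS01}
H.~Moulin and S.~Shenker.
Strategyproof sharing of submodular costs: budget balance versus efficiency.
\emph{Economic Theory}, 18(3):511--533, 2001.

\bibitem[Mye81]{Mye81}
R.~B.~Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Oak74]{Oak74}
W.~H.~Oakland.
Public goods, perfect competition, and underproduction.
\emph{Journal of Political Economy}, 82(5):927--939, 1974.

\bibitem[PP21]{PP21}
C.~Papadimitriou and B.~Peng.
Public goods games in directed networks.
In \emph{EC}, 2021.

\bibitem[Rom90]{Rom90}
P.~M.~Romer.
Endogenous technological change.
\emph{Journal of Political Economy}, 98(5):S71--S102, 1990.

\bibitem[Ros73]{Ros73}
R.~W.~Rosenthal.
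A class of games possessing pure-strategy Nash equilibria.
\emph{International Journal of Game Theory}, 2:65--67, 1973.

\end{thebibliography}
\end{document}
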